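\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\wb}{\mathbf{w}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\nb}{\mathbf{n}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\la}{\langle}
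\newcommand{\ra}{\rangle}
\newcommand{\polylog}{\operatorname{polylog}}

\title{A Short Proof of Spurious Feature Dominance\\ with a Single Exit Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks often learn a strong feature that merely correlates with the label before a weak feature that determines it. \citet{deng} made this precise for a two-layer cubic convolutional network trained by gradient descent. In this paper, we give a short, self-contained proof of their theorem. We estimate the gradient once, uniformly over a fixed region of weights, and a telescoping sum then shows when and how the iterates leave that region. The two tensor power lemmas of the original proof are not needed, and neither is its assumed bound on the noise. The argument also gives the leading constants of the growth rates and of the learning time. It covers both noise orthogonal to the features, which the original calculation treats, and isotropic noise, which the original data model specifies. In the isotropic case, the one-step bound for the core feature needs a lower bound on that feature's strength, and we show that it is false without one.
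\end{abstract}

\section{Introduction}
A classifier trained by empirical risk minimization (ERM) can be accurate on average and still fail on the examples where an incidental attribute, such as an image background, disagrees with the label \citep{sagawa}. \citet{deng} explained this failure in a model whose inputs contain a weak \emph{core} feature, a strong \emph{spurious} feature and Gaussian noise. Their main theorem bounds the one-step growth of both features in a convolutional neural network (CNN). It concludes that the spurious feature is learned while the core feature is still at the scale of the initialization.

Their proof passes through five lemmas on the feature updates and one on the loss derivative. It imports a lemma comparing two quadratic recursions \citep{allenzhu} and a lemma on the hitting time of such a recursion \citep{jelassi}. It also assumes, as an induction hypothesis borrowed from the latter paper, that the filters stay nearly uncorrelated with the noise. This leads us to ask: \textit{how much of the training trajectory does one need to track?}

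Very little, it turns out. The reciprocal of each spurious coordinate decreases at an essentially constant speed. A positive reciprocal stays positive, so the early phase of training must end by an explicit time, and nothing else moves appreciably in that time. Our contributions are as follows:
\begin{itemize}[leftmargin=*,nosep]
\item We prove the theorem with one gradient estimate and a telescoping sum. The only outside tools are Gaussian tail bounds and the inequalities of Markov and Cauchy--Schwarz.
\item We control the noise, rather than assume that it is small. One Euclidean distance per filter bounds the motion along the core feature and the memorization of all noise patches together.
\item We obtain asymptotic equalities in place of bounds up to logarithmic factors. Separately from the main proof, we locate the range in which one of the original inequalities fails for isotropic noise.
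\end{itemize}

\section{Why Does ERM Learn the Spurious Feature First?}
This section recalls the setting of \citet{deng} and states the theorem. Asymptotic notation is fixed in Appendix~\ref{app:prelim}.

\subsection{Data Distribution}
\begin{definition}[Data model]\label{def:data}
Fix orthonormal vectors $\vb_c,\vb_s\in\RR^d$, strengths $\beta_c,\beta_s>0$ and a constant $\sigma_p>0$. The label $y$ is a uniform sign. The spurious label $a$ equals $y$ with probability $\alpha>1/2$ and equals $-y$ otherwise. The input $\xb=(\xb^{(1)},\xb^{(2)},\xb^{(3)})$ lists the patches $\beta_cy\vb_c$, $\beta_sa\vb_s$ and $\bxi$ in any order. The noise $\bxi$ is independent of $(y,a)$ and is of one of two kinds.
\begin{itemize}[leftmargin=*,nosep]
\item \textbf{Isotropic noise.} $\bxi\sim\cN(0,(\sigma_p^2/d)\Ib_d)$. In this case we set $\epsilon=d^{-1/2}$.
\item \textbf{Orthogonal noise.} The same vector is projected onto $\{\vb_c,\vb_s\}^\perp$. In this case we set $\epsilon=0$.
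\end{itemize}
\end{definition}
\citet{deng} define the noise to be isotropic, but their formulas for the gradient along $\vb_c$ and $\vb_s$ contain no noise term, which corresponds to orthogonal noise. We treat both kinds at once.

The training set consists of $N$ independent examples $(\xb_i,y_i,a_i)$ with noise patches $\bxi_i$. Its groups are $S_1=\{i:a_i=y_i\}$ and $S_2=\{i:a_i=-y_i\}$. We condition on this partition and write
\[
\hat\alpha=|S_1|/N,\qquad \gamma=2\hat\alpha-1=\frac1N\sum_{i=1}^Ny_ia_i .
\]

\subsection{Network and Training}
The CNN and its empirical logistic loss are
\[
f(\xb;\Wb)=\sum_{j=1}^J\sum_{p=1}^3\la\wb_j,\xb^{(p)}\ra^3,\qquad
\cL(\Wb)=\frac1N\sum_{i=1}^N\log\big(1+e^{-y_if(\xb_i;\Wb)}\big).
\]
Gradient descent (GD) starts from independent filters $\wb_j^{(0)}\sim\cN(0,\sigma_0^2\Ib_d)$ and iterates $\Wb^{(t+1)}=\Wb^{(t)}-\eta\nabla\cL(\Wb^{(t)})$.

\begin{condition}\label{cond}
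As $d\to\infty$, we have $N,J\to\infty$, $J=\polylog(d)$ and $\sigma_0^2=\polylog(d)/d$. Moreover, $\gamma>0$ and
\[
\gamma=\tilde\Omega(1),\qquad \gamma\beta_s^3=\Omega(1),\qquad \beta_s\le d^{0.49},\qquad \beta_c^3=o(\gamma\beta_s^3),\qquad \eta=O(\beta_s^{-2}).
\]
\end{condition}
The displayed relations are weaker than those used in the original proof, which takes $\gamma\beta_s^3=\Theta(1)$, $\beta_s=\tilde\Theta(1)$, $\beta_c^3=o(1)$ and, through its comparison lemma, $\eta=\tilde O(\sigma_0)$. The growth of $N$ and $J$ may be arbitrarily slow, and it is implicit in a high-probability statement. Indeed, $S_1$ is empty with probability $(1-\alpha)^N$, and all filters start negatively correlated with $\vb_s$ with probability $2^{-J}$.

\subsection{The Training Process}
We denote the spurious and core coordinates of a filter by $s_j=\la\wb_j,\vb_s\ra$ and $c_j=\la\wb_j,\vb_c\ra$. The following is the main theorem of \citet[Section~2.4]{deng}, with leading constants.

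\begin{theorem}\label{thm:main}
Under Condition~\ref{cond}, for either kind of noise, with high probability there is an iteration
\[
T_0=\frac{2+o(1)}{3\eta\gamma\beta_s^3\sigma_0\sqrt{2\log J}}=\tilde\Theta\Big(\frac1{\eta\beta_s^3\sigma_0}\Big)
\]
such that, for all $j\in[J]$ and $0\le t<T_0$,
\begin{align}
s_j^{(t+1)}-s_j^{(t)}&=\big(\tfrac32+o(1)\big)\,\eta\gamma\beta_s^3\,\big(s_j^{(t)}\big)^2,\label{eq:s}\\
c_j^{(t+1)}-c_j^{(t)}&=\eta\Big[\big(\tfrac32+o(1)\big)\beta_c^3+\tilde O(\epsilon)\Big]\big(c_j^{(t)}\big)^2.\label{eq:c}
\end{align}
At iteration $T_0$:
\begin{enumerate}[label=(\roman*),nosep]
\item the spurious feature is learned: $\max_j s_j^{(T_0)}\ge\gamma/(J\beta_s)=\tilde\Omega(1/\beta_s)$;
\item the core feature is not: $c_j^{(T_0)}=(1+o(1))c_j^{(0)}$ for all $j$, and $\max_j|c_j^{(T_0)}|=\tilde O(\sigma_0)$.
\end{enumerate}
\end{theorem}

\paragraph{Discussion.} The proof is in Appendix~\ref{app:main}. Since $\gamma\le\hat\alpha\le1$, equations \eqref{eq:s} and \eqref{eq:c} give the two-sided bounds of \citet{deng}, with $\eta$ and $2\eta$ in place of their factors $\tilde\Theta(\eta)$:
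\begin{align}
\eta\beta_s^3(2\hat\alpha-1)\big(s_j^{(t)}\big)^2&\le s_j^{(t+1)}-s_j^{(t)}\le2\eta\beta_s^3\hat\alpha\big(s_j^{(t)}\big)^2,\label{eq:sorig}\\
\eta\beta_c^3\hat\alpha\big(c_j^{(t)}\big)^2&\le c_j^{(t+1)}-c_j^{(t)}\le2\eta\beta_c^3\big(c_j^{(t)}\big)^2.\label{eq:corig}
\end{align}
For orthogonal noise, this recovers their entire statement. For isotropic noise, the value of $T_0$, the bound \eqref{eq:sorig} and both conclusions again need no further assumption, while \eqref{eq:corig} follows once $\beta_c^3\ge(\log d)^C/\sqrt d$ for a large enough constant $C$. Some lower bound on $\beta_c$ is unavoidable there, as we show in Section~\ref{sec:weak}.

\section{Exit-Time Analysis}
\subsection{The Argument in Two Steps}
Let $M=\sigma_0\sqrt{2\log J}$, which is asymptotically the largest initial coordinate, and let $A=\frac32\eta\gamma\beta_s^3$.

\paragraph{Inside the region.} Consider the weights whose spurious coordinates are below the target level, whose displacement orthogonal to $\vb_s$ is at most $M$, and whose feature coordinates are not unusually close to zero. For all such weights, the network output is small and the loss derivative is close to its value at zero. A GD step therefore adds about $As_j^2$ to $s_j$, and it moves the rest of the filter by only $o(AM^2)$. This is a statement about a fixed set, so its proof involves no induction over time.

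\paragraph{Leaving the region.} Each step lowers $1/s_j$ by about $A$. For the leading filter, $1/s_j$ starts near $1/M$ and stays positive, so GD leaves the region within about $1/(AM)$ steps. The orthogonal displacement accumulated by then is $o(M)$, and no reciprocal has had time to become too large. Hence GD can leave only by learning the spurious feature.

\subsection{How Weak Can the Core Feature Be?}\label{sec:weak}
Isotropic noise has a small component along $\vb_c$, which can outweigh a very weak core feature. The next result determines, up to logarithmic factors, when this invalidates \eqref{eq:corig}. It is proved in Appendix~\ref{app:weak} and plays no part in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:weak}
Assume Condition~\ref{cond}, isotropic noise and $N\le d^{3-\delta}$ for a constant $\delta>0$.
\begin{enumerate}[label=(\roman*),nosep]
\item Theorem~\ref{thm:main} holds with $\epsilon=(Nd)^{-1/2}$. Thus \eqref{eq:corig} holds with high probability if $\beta_c^3\ge(\log d)^C/\sqrt{Nd}$ for a large enough constant $C$.
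\item If $\beta_c^3=o(1/\sqrt{Nd})$, then $c_1^{(1)}<c_1^{(0)}$ with probability $1/2+o(1)$. On that event the lower bound in \eqref{eq:corig} fails, even with $\eta$ replaced by any positive factor.
\end{enumerate}
\end{proposition}

\section{Related Work}
The model and the theorem are due to \citet{deng}, who build on the feature learning analyses of \citet{allenzhu} and \citet{jelassi}. The closest later treatment we know is that of \citet{nguyen}, who adapt the same sequence of lemmas to fast and slow features under orthogonal noise. \citet{qiu} and \citet{labonte} study spurious features in ReLU networks on Boolean data, where the dynamics are different. We know of no earlier simplification of the proof considered here.

Our ingredients all have precedents. Telescoping reciprocals is the classical way to solve a quadratic recursion, as in the analysis of GD on convex functions \citep{nesterov}. It also underlies the discrete Bihari--LaSalle inequality, which \citet{benarous} combine with stopping times to analyze online stochastic gradient descent. Replacing the logistic derivative by its value at zero is standard in the early phase of training \citep{glasgow,labonte}. So is comparing the growth time of one component with the drift of the others \citep{cao,shen}. Our contribution is the choice of a region on which a single Cauchy--Schwarz bound handles all the noise, so that these elementary ideas prove the whole theorem.

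\section{Conclusion}
We derived the early dominance of the spurious feature from a uniform gradient estimate and one exit time. The proof needs no growth lemmas and no hypothesis on the trajectory, and it identifies the learning time to first order.

\noindent\textbf{Limitations and future work.} Like the original theorem, our result concerns the cubic activation and says nothing about training after $T_0$. For isotropic noise, we determine the threshold for \eqref{eq:corig} only when $N\le d^{3-\delta}$. For larger samples we give a sufficient condition.

\appendix

\section{Proof Preliminaries}\label{app:prelim}
\noindent\textbf{Notation.} Limits are taken as $d\to\infty$, and $d$ is assumed large. ``With high probability'' means with probability $1-o(1)$. A tilde hides powers of $\log d$, and $\polylog(d)$ is a quantity between $1$ and a fixed power of $\log d$. Error terms may have either sign. Their bounds are deterministic and uniform in $j$, $t$ and $\Wb$. We write $\Pi$ for the orthogonal projection onto $\vb_s^\perp$, and set
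\[
m=\frac{\sigma_0}{J^2},\qquad M=\sigma_0\sqrt{2\log J},\qquad \theta=\frac{\gamma}{J\beta_s},\qquad A=\frac32\eta\gamma\beta_s^3 .
\]
Condition~\ref{cond} gives
\[
m=o(M),\quad M=\tilde O(m),\quad M/\theta=\tilde O(d^{-0.01}),\quad \theta=o(1),\quad A\theta=o(1),\quad \eta=O(A),\quad \eta\beta_c^3=o(A).
\]

\noindent\textbf{Initialization.} By the standard Gaussian estimates in Lemma~\ref{lem:gauss}, with high probability
\begin{equation}\label{eq:init}
2m\le|s_j^{(0)}|,\,|c_j^{(0)}|\le M\quad\text{for all }j,\qquad \max_js_j^{(0)}=(1-o(1))M .
\end{equation}

\noindent\textbf{Gradient.} Let $\ell_i=1/(1+e^{y_if(\xb_i;\Wb)})\in(0,1)$. By the chain rule, the step $\Delta\wb_j=-\eta\nabla_{\wb_j}\cL(\Wb)$ satisfies
\begin{equation}\label{eq:grad}
\frac{\Delta\wb_j}{3\eta}=\Big(\frac1N\sum_i\ell_iy_ia_i\Big)\beta_s^3s_j^2\vb_s+\Big(\frac1N\sum_i\ell_i\Big)\beta_c^3c_j^2\vb_c+\nb_j,
\qquad \nb_j=\frac1N\sum_i\ell_iy_i\la\wb_j,\bxi_i\ra^2\bxi_i .
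\end{equation}
We write $\Delta s_j$ and $\Delta c_j$ for its coordinates along $\vb_s$ and $\vb_c$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $\cR$ be the set of weights $\Wb$ such that, for every $j$,
\[
\text{(a)}\ \ |s_j|<\theta,\qquad\quad
\text{(b)}\ \ \|\Pi(\wb_j-\wb_j^{(0)})\|_2\le M,\qquad\quad
\text{(c)}\ \ |s_j|,\,|c_j|\ge m .
\]
On the event \eqref{eq:init}, we have $\Wb^{(0)}\in\cR$, and (b) implies $|c_j|\le2M<\theta$.

\begin{lemma}[One step inside $\cR$]\label{lem:step}
With high probability, for all $\Wb\in\cR$ and $j\in[J]$,
\begin{gather*}
\Delta s_j=(1+o(1))As_j^2,\qquad
\Delta c_j=\eta\big[(\tfrac32+o(1))\beta_c^3+\tilde O(\epsilon)\big]c_j^2=o(A)\,c_j^2,\\
\|\Pi\Delta\wb_j\|_2=o(AM^2).
\end{gather*}
\end{lemma}

\begin{proof}
\emph{The noise term.} Write $\wb_j=\wb_j^{(0)}+(s_j-s_j^{(0)})\vb_s+\Pi(\wb_j-\wb_j^{(0)})$. On the event \eqref{eq:init}, every $\Wb\in\cR$ then satisfies
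\begin{equation}\label{eq:Z}
|\la\wb_j,\bxi_i\ra|\le Z_i:=\max_k|\la\wb_k^{(0)},\bxi_i\ra|+2\theta|\la\vb_s,\bxi_i\ra|+M\|\bxi_i\|_2 ,
\end{equation}
and $Z_i$ does not depend on $\Wb$. For each fixed $q\ge1$ we have $\EE Z_i^q=O(M^q)$. This follows from Lemma~\ref{lem:gauss} applied conditionally on $\bxi_i$, together with $\EE\|\bxi_i\|_2^q=O(1)$ and $\theta/\sqrt d=O(\sigma_0)$.

Put $Q=\frac1N\sum_iZ_i^4$ and $\Sigma=\frac1N\sum_i\bxi_i\bxi_i^\top$. For $\vb\in\{\vb_s,\vb_c\}$,
\[
\EE Q=O(M^4),\qquad
\EE\,\vb^\top\Sigma\vb=\sigma_p^2\epsilon^2,\qquad
\EE\|\Sigma\|_F^2=\frac1{N^2}\sum_{i,k}\EE\la\bxi_i,\bxi_k\ra^2\le\sigma_p^4\Big(\frac3N+\frac1d\Big).
\]
In particular, $\EE\sqrt{Q\|\Sigma\|_F}=o(M^2)$ by Cauchy--Schwarz. Markov's inequality shows that, with high probability,
\[
Q=\tilde O(M^4),\qquad \vb^\top\Sigma\vb=\tilde O(\epsilon^2),\qquad Q\|\Sigma\|_F=o(M^4).
\]
The rest of the proof is deterministic. By \eqref{eq:Z} and Cauchy--Schwarz, $\la\nb_j,\ub\ra^2\le Q\,\ub^\top\Sigma\ub\le Q\|\Sigma\|_F$ for every unit vector $\ub$. Since $M=\tilde O(m)$, we obtain
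\begin{equation}\label{eq:noise}
\|\nb_j\|_2=o(M^2),\qquad \la\nb_j,\vb\ra=\tilde O(\epsilon)\,m^2\quad\text{for }\vb\in\{\vb_s,\vb_c\}.
\end{equation}

\emph{The feature terms.} The sigmoid is $1$-Lipschitz, $\beta_c\le\beta_s$, and $|s_j|,|c_j|<\theta$. Hence
\[
\frac1N\sum_i\Big|\ell_i-\frac12\Big|\le\frac1N\sum_i|f(\xb_i;\Wb)|\le J\big(2\beta_s^3\theta^3+Q^{3/4}\big)=\frac{2\gamma^3}{J^2}+\tilde O(d^{-3/2})=o(\gamma).
\]
The two averages in parentheses in \eqref{eq:grad} are therefore $(\frac12+o(1))\gamma$ and $\frac12+o(1)$.

Now take the inner product of \eqref{eq:grad} with $\vb_s$ and with $\vb_c$. By \eqref{eq:noise} and (c), the noise contributes $\eta\tilde O(\epsilon)s_j^2$ to $\Delta s_j$ and $\eta\tilde O(\epsilon)c_j^2$ to $\Delta c_j$. Both $\eta\tilde O(\epsilon)$ and $\eta\beta_c^3$ are $o(A)$, so the first two claims follow. Finally,
\[
\|\Pi\Delta\wb_j\|_2\le3\eta\big(4\beta_c^3M^2+\|\nb_j\|_2\big)=o(AM^2).\qedhere
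\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume \eqref{eq:init} and the conclusion of Lemma~\ref{lem:step}. Let $T_0\le\infty$ be the first time that $\Wb^{(t)}\notin\cR$. The lemma gives \eqref{eq:s} and \eqref{eq:c} for all $t<T_0$.

Each of these updates has the form $x'=x(1+bx)$, with $x\ne0$ and $|bx|\le2A\theta=o(1)$. It therefore preserves the sign of $x$, and
\[
\frac1{x'}=\frac1x-\frac b{1+bx}.
\]
Summing this identity, and also the last bound of the lemma, we get for every finite $t\le T_0$
\begin{equation}\label{eq:tel}
\frac1{s_j^{(t)}}=\frac1{s_j^{(0)}}-(1+o(1))At,\qquad
\frac1{c_j^{(t)}}=\frac1{c_j^{(0)}}+o(At),\qquad
\|\Pi(\wb_j^{(t)}-\wb_j^{(0)})\|_2=o(AtM^2).
\end{equation}
For the filter with the largest $s_j^{(0)}$, the first expression stays positive. By \eqref{eq:init}, this forces $T_0$ to be finite, with
\begin{equation}\label{eq:time}
AT_0\le(1+o(1))/M .
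\end{equation}

Insert \eqref{eq:time} into \eqref{eq:tel} at $t=T_0$. The displacement is $o(M)$, so (b) still holds. Both reciprocals are at most $1/(2m)+O(1/M)\le1/m$ in absolute value, so (c) still holds. Thus (a) fails for some $j$. Since $s_j^{(t)}$ increases from $s_j^{(0)}>-\theta$, this means $s_j^{(T_0)}\ge\theta$, which is conclusion (i).

Signs are preserved, so this filter has $0<s_j^{(0)}\le M$, and \eqref{eq:tel} gives
\[
(1+o(1))AT_0\ge1/M-1/\theta=(1-o(1))/M .
\]
Together with \eqref{eq:time}, this shows $T_0=(1+o(1))/(AM)$, as claimed. Lastly, multiplying the middle identity of \eqref{eq:tel} by $c_j^{(0)}$ gives $c_j^{(0)}/c_j^{(T_0)}=1+o(AT_0M)=1+o(1)$. With \eqref{eq:init}, this is conclusion (ii).
\end{proof}

\begin{remark}[Smaller initialization]
The appendix of \citet{deng} also uses the scale $\sigma_0=\polylog(d)/d$. For orthogonal noise, our proof covers this scale unchanged. The lower bound on $\sigma_0$ was used only for the middle term of \eqref{eq:Z}, which then vanishes.
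\end{remark}

\begin{remark}[Worst-group accuracy]
The level $\theta$ is high enough to decide the prediction. At $T_0$, the two feature patches of a test input contribute at least $\beta_s^3(\theta^3-9JM^3)=\tilde\Omega(1)$ to $a f(\xb;\Wb^{(T_0)})$. With high probability, $\|\wb_j^{(T_0)}\|_2\le\|\wb_j^{(0)}\|_2+O(\theta)=\tilde O(1)$ for all $j$, so the contribution of the fresh noise patch has expected absolute value $\tilde O(d^{-3/2})$. By Markov's inequality, the network predicts $a$ with probability $1-o(1)$ in each group. Its accuracy is thus $\alpha+o(1)$, and its worst-group accuracy is $o(1)$.
\end{remark}

\section{Proof of Proposition~\ref{prop:weak}}\label{app:weak}
\begin{proof}
Given the groups, the noise and the initialization, the $y_i$ are independent uniform signs. Let $g_i=\la\bxi_i,\vb_c\ra$, and let $\ell_i'$ be the value of $\ell_i$ when the noise patch is deleted from $\xb_i$. Then $\ell_i'$ depends on $i$ only through its group, and \eqref{eq:Z} gives $|\ell_i-\ell_i'|\le JZ_i^3$ on $\cR$. The variable $\frac JN\sum_iZ_i^5|g_i|$ has mean $O(JM^5/\sqrt d)=\tilde O(\sigma_0^2d^{-2})$, while $\sqrt{Nd}\le d^{2-\delta/2}$. So with high probability, uniformly on $\cR$,
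\begin{equation}\label{eq:leak}
\la\nb_j,\vb_c\ra=\frac1N\sum_i\ell_i'y_ig_i\la\wb_j,\bxi_i\ra^2+o\Big(\frac{\sigma_0^2}{\sqrt{Nd}}\Big).
\end{equation}

(i) Define the following vectors in $\RR^{d+2}$:
\[
\bphi_{ij}=\big(\la\wb_j^{(0)},\bxi_i\ra,\ 2\theta\la\vb_s,\bxi_i\ra,\ M\bxi_i\big),\qquad
\ub_j=\Big(1,\ \frac{s_j-s_j^{(0)}}{2\theta},\ \frac{\Pi(\wb_j-\wb_j^{(0)})}M\Big).
\]
Then $\la\wb_j,\bxi_i\ra=\la\ub_j,\bphi_{ij}\ra$ and $\|\bphi_{ij}\|_2\le Z_i$, and $\|\ub_j\|_2^2\le3$ on $\cR$. The main term of \eqref{eq:leak} is therefore at most
\[
3\sum_{k=1}^2\Big\|\frac1N\sum_{i\in S_k}y_ig_i\bphi_{ij}\bphi_{ij}^\top\Big\|_F
\]
in absolute value, and this bound does not depend on $\Wb$. The signs $y_i$ cancel the cross terms in expectation, so each norm has second moment at most $\EE[g_1^2Z_1^4]/N=O(M^4/(Nd))$. Markov's inequality and a union bound over $j$ give $\la\nb_j,\vb_c\ra=\tilde O((Nd)^{-1/2})\,m^2$ with high probability. Using this in \eqref{eq:noise} proves the claim.

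(ii) Take $\Wb=\Wb^{(0)}$ and $j=1$. With high probability, \eqref{eq:init} holds and $\|\wb_1^{(0)}\|_2=\Theta(\sigma_0\sqrt d)$. Conditionally on such an initialization, the $\ell_i'=\frac12+o(1)$ are deterministic, and the summands in \eqref{eq:leak} are independent and centered. Their fourth moments are $O(\sigma_0^8/d^2)$. Their variances are $\Theta(\sigma_0^4/d)$, because $\EE X^4Y^2=3+12\rho^2$ for jointly Gaussian standard variables with correlation $\rho$. By Lyapunov's central limit theorem, the main term of \eqref{eq:leak} is asymptotically a centered normal variable with standard deviation $\Theta(\sigma_0^2/\sqrt{Nd})$.

The remaining term of $\Delta c_1/(3\eta)$ in \eqref{eq:grad} lies between $0$ and $\beta_c^3(c_1^{(0)})^2$. The latter has unconditional mean $\beta_c^3\sigma_0^2=o(\sigma_0^2/\sqrt{Nd})$, so it is negligible in probability. Hence $\PP(\Delta c_1<0)\to1/2$.
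\end{proof}

\section{Auxiliary Lemma}
\begin{lemma}[Standard Gaussian estimates]\label{lem:gauss}
Let $G_1,\dots,G_J$ be independent standard normal variables, with $J\to\infty$, and let $r=\sqrt{2\log J}$. With high probability, $2/J^2\le|G_j|\le r$ for all $j$, and $\max_jG_j=(1-o(1))r$. Moreover, $\EE\max_j|G_j|^q=O(r^q)$ for each fixed $q\ge1$.
\end{lemma}
\begin{proof}
We use $\PP(|G_1|<u)\le u$ for $u>0$, and $\PP(G_1>u)=\Theta(e^{-u^2/2}/u)$ for $u\ge1$. By a union bound, the first claim fails with probability at most $2/J+O(1/r)$. For fixed $\delta\in(0,1)$ we have $J\,\PP(G_1>(1-\delta)r)\to\infty$, which gives the second claim by independence. The moment bound follows by integrating $\PP(\max_j|G_j|>r+u)=O(e^{-u^2/2})$ over $u\ge0$ against $q(r+u)^{q-1}$.
\end{proof}

\end{document}
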